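# Compressive Recovery with Multiple Prior Information: The Cost of Choosing a Prior for Every Pixel

Claude

*Autonomous unpublished manuscript*

***Abstract*—A decoder holds $J+1$ predictions of a signal in $\mathbb R^n$. Apart from $k$ new pixels, every pixel is close to one of the predictions, but it is not known which. We determine how many linear measurements are needed to come within a large factor $C$ of the best pixel-by-pixel choice. For $J\ge1$ the answer is asymptotically $k+n\log(J+1)/\log C$. For a single prediction it is $k/(1-C^{-1/\log(n/k)})$. Above a polylogarithmic floor, both values are attained in polynomial time by a Gaussian matrix with randomly attenuated columns, drawn without knowledge of the predictions. When the agreement is exact, $k+1$ measurements suffice in polynomial time, for any number of predictions. Separable convex penalties cannot reach these rates. Under a standard lattice assumption, neither can any efficient decoder of plain Gaussian measurements.**

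***Index Terms*—Compressed sensing, prior information, measurement bounds, instance optimality, power allocation.**

RECURSIVE video recovery supplies its decoder with several predictions $z_0,\dots,z_J$ of the current foreground $x$, such as the empty foreground and motion-compensated earlier ones. Different predictions are right in different places. For this reason, Van Luong *et al.* [1], [2] introduced the $n$-$\ell_1$ penalty

$$\sum_{j=0}^J\beta_j\|W_j(x-z_j)\|_1,\tag{1}$$

whose diagonal matrices $W_j$ are meant to select a reliable prediction at each pixel. Their measurement bound evaluates the weights at the unknown signal. It therefore leaves open how many measurements the selection itself costs.

**Problem definition.** A *labeling* $a\in\{0,\dots,J,*\}^n$ assigns each pixel to a prior or declares it new ($*$). Let $k(a)$ count the new pixels, and set

$$\Delta(a)^2=\sum_{i:\,a_i\ne*}(x_i-z_{a_ii})^2,\qquad \Delta_k(x)=\min_{k(a)\le k}\Delta(a).$$

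The sensor is a random matrix $\Phi\in\mathbb R^{m\times n}$, independent of the signal and the priors. The decoder sees $\Phi$, $y=\Phi x$ and the priors. For each choice of priors and each $\|x\|\le1$, it must achieve, with high probability,

$$\|\hat x-x\|\le\max\{C\Delta_k(x),\,2^{-b}\}.\tag{2}$$

Here $b$ is the working precision. Nothing is assumed about the quality of any single prior or the gaps between priors.

**Relation to prior work.** The bounds in [3], [4] treat one prior, and that of [1] is large whenever every prior is wrong in many places. For i.i.d. signals, the optimal measurement rate is the information dimension [5], which spatial coupling attains efficiently up to $o(n)$ [6], [7]. Those results do not cover arbitrary signals or identify the trade-off between $m$ and $C$.

For $J=0$, Price and Woodruff [8] proved that order $k\log(n/k)/\log C$ measurements are necessary, with an upper bound larger by a factor of order $\log^*k$. Exactly sparse vectors are determined by $k+1$ measurements through exhaustive search [9], whereas Prony's efficient method takes $2k$. Lattice reduction handles entries from known finite sets at very high precision [10], but not many arbitrary real entries at unknown positions. The finite-field counterpart of our problem is list recovery [11].

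We use several known ideas. Exponential power allocation and decoding with orthogonalized residuals come from sparse superposition codes [12]–[14], where the transmitter chooses the amplitudes. Widely separated amplitudes are known to help greedy recovery [15], [16], and heavy-tailed sensors appear in [17]. Our risk calculation is a variant of the information–estimation identities of [18], [19]. The decoder analysis uses Gaussian conditioning [20], [21] and the rounding device of [22].

**Contributions.** We give a polynomial-time method whose cost, for each individual signal, is about one measurement per new pixel plus $1/\log C$ measurements per nat needed to describe the labeling (Theorem III.1). We determine the optimal number of measurements for (2), including the leading constant, over all linear sensors and all decoders (Theorem III.2). In the exact case we need only one measurement more than a decoder that is told the labeling (Theorem III.3).

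**Outline.** Section I collects background, and Section II shows why the existing approach must be changed. Section III presents the method and its guarantees. Section IV discusses their scope, and Section V concludes. The main proofs are in the appendices.

## I. Background

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. The running times of our algorithms count operations on real numbers, including exponentials and square roots.

For Gaussian $\Phi$, the bound of [1, Theorem III.1] has the form

$$m\ge2\alpha\log(n/\bar s)+\tfrac75\bar s+1,\qquad \bar s=\sum_j\beta_j\|x-z_j\|_0,$$

with $\alpha\ge0$ and $\sum_j\beta_j=1$. Suppose two priors disagree everywhere and $x$ takes half of its pixels from each. The bound then exceeds $0.7n$, although $\Delta_0(x)=0$.

We use four standard facts.

- **(F1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$.
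- **(F2)** The triangular QR factor of a standard Gaussian matrix with $m$ rows has diagonal entries distributed as $\chi_m,\chi_{m-1},\dots$, and standard Gaussian entries above the diagonal.
- **(F3)** If $X\in\mathbb R^m$ has finite variance and $g$ is an independent standard Gaussian vector, then $\frac{d}{du}I(X;e^uX+g)\le m$. Indeed, by [18] this derivative is $e^{2u}$ times the minimum mean square error.
- **(F4)** If an event has probability $P$ under the law of $(X,Y)$ and $Q$ under the product of the marginals, then $I(X;Y)\ge P\log(1/Q)-\log2$.

## II. Limits of Existing Recovery with Multiple Prior Information

Both obstacles appear already for $k=0$ and the priors $z_0=0$, $z_1=(1,\dots,1)$, up to scaling.

### A. Separable Penalties

**Proposition II.1.** *For any $\Phi\in\mathbb R^{m\times n}$ and any convex $f(x)=\sum_if_i(x_i)$, at most $\sum_{s\le m}\binom ns$ vectors $x\in\{0,1\}^n$ uniquely minimize $f$ on $x+\ker\Phi$.*

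*Proof:* Otherwise, by the Sauer–Shelah lemma, these vectors realize every pattern on some $m+1$ coordinates. Take a nonzero $h\in\ker\Phi$ supported there, with $\|h\|_\infty\le1$. Choose two such vectors with $(x_i,x_i')=(0,1)$ where $h_i>0$ and $(1,0)$ where $h_i<0$. Convexity in each coordinate gives $f(x+h)+f(x'-h)\le f(x)+f(x')$, contradicting uniqueness. ∎

Hence (1), with weights that do not depend on $y$, needs $m\ge(n-1)/2$ for success probability $1/2$, whatever the sensor. This threshold is known for the box relaxation [23].

### B. Gaussian Sensors

The next statement covers data-dependent weights as well. Let $C=2^{n^{1/10}}$, $b=n$ and $\lambda=\lceil\sqrt n\rceil$. We use the following matrix form of the learning with errors (LWE) assumption [24], with subexponential modulus. For some $q\le2^{n^{1/3}}$ and some random real $E$ with $|E_{ri}|\le1/(Cn^3)$, the matrix $BA/q+E \bmod 1$ is computationally indistinguishable from uniform on $[0,1)^{m\times n}$. Here $B\in\mathbb Z_q^{m\times\lambda}$ and $A\in\mathbb Z_q^{\lambda\times n}$ are uniform.

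**Proposition II.2.** *Under this assumption, no decoder of polynomial bit complexity achieves (2) with probability $1/2$, for $J=1$ and $k=0$, from $m\le n/(5\log_2n)$ i.i.d. Gaussian measurements.*

*Proof:* See Appendix E. ∎

For these parameters, the method below uses $(1+o(1))n^{9/10}$ measurements.

## III. The Proposed Method

### A. The Sensor and the Fusion Rule

Put $p=\log C$. The sensor is

$$\Phi=GD,\qquad D=\operatorname{diag}(e^{-u_1},\dots,e^{-u_n}),\tag{3}$$

where $G$ is standard Gaussian and the $u_i$ are independent and uniform on $[0,p]$. We call $D$ the *mask* and write $\xi=Dx$.

The decoder may use any confidences $\pi_{ji}\ge0$, $j\in\{0,\dots,J,*\}$, chosen independently of $\Phi$, with $\sum_j\pi_{ji}\le1$. The description length of a labeling is

$$H(a)=\sum_i\log(1/\pi_{a_ii}).$$

Fix $0<\varepsilon\le1/30$. Let $N\ge\max\{n,\,J,\,1/\varepsilon,\,b+p\}$ be such that all positive confidences are at least $1/N$.

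Given an observation $v$ of $\xi$ at noise level $\sigma$, define weights, summing to one at each pixel, by

$$w_{ji}\propto\pi_{ji}\exp\Big(-\frac{(v_i-e^{-u_i}z_{ji})^2}{2\sigma^2}\Big),\qquad w_{*i}\propto(\varepsilon^2\pi_{*i})^{1+\varepsilon}e^{u_i-p}+N^{-8}.$$

The fusion rule is

$$\eta_\sigma(v)_i=w_{*i}v_i+\sum_{j=0}^Jw_{ji}e^{-u_i}z_{ji}.\tag{4}$$

Choosing between two priors is costly only while the noise level is comparable to their gap. Integrated over $\log\sigma$, the cost of a pixel is about the description length of its label. Without a mask, all pixels can incur their costs at the same noise level. The mask spreads these costs over a range of length $p$, whatever the gaps are.

### B. The Algorithm

Set

$$T=\lceil5\varepsilon^{-1}\log N\rceil,\qquad S=\lceil b+1+\log_2C\rceil,\qquad m'=\lceil c\,\varepsilon^{-2}T^2\log^3N\rceil,$$

where $c$ is a large absolute constant. Split $G$ into auxiliary blocks $G_0,\dots,G_T$ of $m'$ rows each and a main block $\bar G$ containing the other $m_1$ rows. For any vector $c_t$, the residuals $\bar G(\xi-c_t)$ and $G_s(\xi-c_t)$ can be computed from $y$. Let GS denote Gram–Schmidt orthonormalization, with dependent vectors skipped.

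**Algorithm 1.**

1. Set $c_0=0$. For each stage $r=0,\dots,S-1$, perform steps 2–4.
2. Draw a standard Gaussian vector $g'\in\mathbb R^n$.
3. For $t=0,\dots,T-1$, put $\rho_t=2^{-r}(1-\varepsilon)^t$ and $\sigma_t=(1+\varepsilon)\rho_t/\sqrt{m_1}$, and compute

$$\begin{aligned}
Q&=\mathrm{GS}\big(\bar G(\xi-c_0),\dots,\bar G(\xi-c_t)\big),\\
Q'&=\mathrm{GS}\big(G_t(\xi-c_0),\dots,G_t(\xi-c_t)\big),\\
\hat\mu&=Q'^{\mathsf T}G_t(\xi-c_t)/\sqrt{m'},\\
v&=c_t+\bar G^{\mathsf T}Q\hat\mu/\sqrt{m_1}+\big(\sigma_t^2-\|\hat\mu\|^2/m_1\big)^{1/2}g',\\
c_{t+1}&=\eta_{\sigma_t}(v).
\end{aligned}$$

4. Round $c_T$ to the nearest point of a uniformly shifted copy of $2^{-r}n^{-1/2}\mathbb Z^n$. This is $c_0$ for the next stage.
5. Among all iterates $c$ of all stages, choose one minimizing $\|G_T(\xi-c)\|$. Return $\hat x=D^{-1}c$.

If an expression in step 3 is undefined, the algorithm goes directly to step 5. Its running time is polynomial in $m$ and $N$, with an absolute exponent.

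### C. Performance Guarantees

**Theorem III.1.** *There is an absolute constant $c_1$ with the following property. Let $\log C\ge\varepsilon^{-1}\log(1/\varepsilon)$. Fix any priors, any $\|x\|\le1$, and any labeling $a$, unknown to the decoder. If*

$$m\ge(1+30\varepsilon)\Big(k(a)+\frac{H(a)}{\log C}\Big)+c_1\varepsilon^{-5}\log^6N,$$

*then, with probability at least $1-1/N$, Algorithm 1 satisfies $\|\hat x-x\|\le\max\{C\Delta(a),2^{-b}\}$.*

*Proof:* See Appendices A and B. ∎

For example, suppose the priors take $J_i$ distinct values at pixel $i$. Put $\pi_{*i}=k/(n+k)$ and divide the remainder equally among these values. Then (2) holds with leading term

$$k+\frac{\sum_i\log J_i+k\log(2en/k)}{\log C}.\tag{5}$$

Pixels on which the priors agree contribute nothing to the sum.

**Theorem III.2.** *Let $n,C\to\infty$, with $k\le n$, with $J$ and $b$ at most polynomial in $n$, and with $2^b\ge(nC)^3$. Define $M$ as follows.*

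1) *If $J\ge1$ and $\log(J+1)=o(\log C)$, let*
$$M=k+\frac{n\log(J+1)}{\log C}.$$

2) *If $J=0$ and $n/k\to\infty$, let*
$$M=\frac{k}{1-C^{-1/\log(n/k)}}.$$

*Suppose $M/\log^6n\to\infty$. Then a polynomial-time decoder achieves (2) with probability $1-o(1)$ from $(1+o(1))M$ measurements. Conversely, every linear sensor and decoder with this guarantee use at least $(1-o(1))M$ measurements.*

*Proof:* See Appendix C. ∎

The second value is smaller than the count (5) suggests. For $C=n/k$, it is $k/(1-e^{-1})\approx1.58k$ rather than $2k$. It is attained by a nonuniform mask.

**Theorem III.3.** *Let $k<n$ and $N\ge\max\{n,J+2\}$. Use (3) with $m=k+1$ and $p=N^8$. There is a decoder, running in time polynomial in $N$, such that for all real priors and every $x$ with $\Delta_k(x)=0$, it returns $x$ exactly with probability at least $1-12/N$.*

*Proof:* See Appendix D. ∎

## IV. Application and Scope

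In the online setting of [1], one observes $\Phi_t(x_t+v_t)$ and holds a background estimate $\hat v_t$. Subtracting $\Phi_t\hat v_t$ leaves a signal whose mismatch $\Delta_k$ exceeds that of $x_t$ by at most $\|v_t-\hat v_t\|$. With a fresh sensor for each frame, Theorem III.1 applies when the priors and $\hat v_t$ are arbitrary functions of earlier measurements. With a known background and exact agreement, Theorem III.3 recovers $F$ consecutive frames from $k+1$ measurements each, with probability at least $1-12F/N$.

We do not analyze the subspace update or the accumulation of error over inexact frames. The guarantees hold for each signal, not for all signals simultaneously. The mask has dynamic range $C$, which in Theorem III.3 amounts to polynomially many bits. The additive term in Theorem III.1 has not been optimized, and we report no experiments.

## V. Conclusion

The cost of selecting a prior at every pixel is governed by the tolerated error amplification. In the worst case it is $\log(J+1)/\log C$ measurements per pixel, and in the exact case it is a single measurement in total. Random attenuation of the pixels makes both rates attainable in polynomial time.

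## Appendix A: The Risk of the Fusion Rule

Put $L=20\log N$.

**Lemma A.1.** *Each coordinate of (4) is $L$-Lipschitz and moves its argument by at most $\sigma\sqrt L$. If $p\ge\varepsilon^{-1}\log(1/\varepsilon)$, then for all $a$ and $\sigma$,*

$$\mathbb E\|\eta_\sigma(\xi+\sigma g)-\xi\|^2\le\sigma^2\Big[(1+3\varepsilon)\Big(k(a)+\frac{H(a)}p\Big)+2\Big]+\frac{\Delta(a)^2}p,$$

*where the expectation is over the mask and a standard Gaussian vector $g$.*

*Proof:* Fix a pixel and drop its index. For $v=e^{-u}x+\sigma g$, write

$$h_j=e^{-u}(z_j-x)/\sigma,\qquad\zeta_j=h_j-g,\qquad\beta=N^{-8},$$

$$s(u)=(\varepsilon^2\pi_*)^{1+\varepsilon}e^{u-p}+\beta,\qquad Z=s+\sum_{j=0}^J\pi_je^{-\zeta_j^2/2}.$$

Then $\eta_\sigma(v)=v+\sigma F$, where $F=\sum_jw_j\zeta_j=\partial_g\log Z$. Moreover,

$$\partial_gF=\sum_jw_j\zeta_j^2-F^2-1+w_*.\tag{6}$$

Jensen's inequality, with $\zeta_*=0$, gives

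$$F^2\le\sum_jw_j\zeta_j^2\le2\log\frac{1+s}Z\le2\log\frac2\beta\le L-1.$$

Together with (6), this proves the first two claims.

*1) Integrated risk:* Let $R(u)=\mathbb E_g(g+F)^2$. Since $s'=s-\beta$,

$$\partial_u\log Z=w_*-\beta/Z+\sum_jw_j\zeta_j^2+gF.$$

Substitute (6) and use $\mathbb E\,\partial_gF=\mathbb E\,gF$. This gives $\partial_u\mathbb E\log Z=R-\mathbb E[\beta/Z]$, so

$$\int_0^pR\,du=\mathbb E\log Z(p)-\mathbb E\log Z(0)+\int_0^p\mathbb E\frac\beta Z\,du.\tag{7}$$

*2) The endpoint $u=p$:* We have $Ze^{g^2/2}=se^{g^2/2}+X$, where $X=\sum_j\pi_je^{h_jg-h_j^2/2}$ has mean at most one. Let $\vartheta=1/(1+\varepsilon)$. Jensen's inequality and subadditivity of $t^\vartheta$ yield

$$\mathbb E\log Z(p)+\tfrac12\le\frac1\vartheta\log\Big(1+\frac{s(p)^\vartheta}{\sqrt{1-\vartheta}}\Big)\le\frac2{\sqrt\varepsilon}(\varepsilon^2\pi_*+N^{-4})\le\varepsilon\pi_*+N^{-3}.\tag{8}$$

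*3) A pixel labeled $*$:* By (8), the first term of (7) is negative. Use $Z\ge s$ and $\beta/s=1-s'/s$ in the other two terms. Then

$$\int_0^pR\,du\le p-\log s(p)\le(1+3\varepsilon)p+(1+\varepsilon)\log(1/\pi_*).$$

*4) A pixel labeled $j$:* We may assume $\pi_j\ge1/N$. Since $Z\ge\pi_je^{-\zeta_j^2/2}$,

$$-\mathbb E\log Z(0)\le\log(1/\pi_j)+\tfrac12+\tfrac12h_j(0)^2.$$

Also $\beta/Z\le\min\{1,N^{-7}e^{\zeta_j^2/2}\}$. If $|h_j|\ge1$, this is at most $h_j^2$. Otherwise its mean is at most $N^{-7/4}\mathbb Ee^{(g^2+1)/4}\le1/N$. The last integral in (7) is therefore at most $h_j(0)^2/2+p/N$.

Since $\pi_*\le1-\pi_j\le\log(1/\pi_j)$, inequality (8) now gives

$$\int_0^pR\,du\le(1+\varepsilon)\log(1/\pi_j)+(x-z_j)^2/\sigma^2+2p/N.$$

Divide by $p$ and sum over the pixels. ∎

## Appendix B: Bound on the Number of Measurements

We state the decoder analysis in a form that also serves Appendix C.

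**Lemma B.1.** *Let the $u_i\in[0,\log C]$ be independent. Suppose $\eta_\sigma$ acts coordinatewise, and that its $i$th coordinate depends on the mask only through $u_i$, is $L$-Lipschitz, and moves its argument by at most $\sigma\sqrt L$. Suppose that, for all $\sigma$,*

$$\mathbb E\|\eta_\sigma(\xi+\sigma g)-\xi\|^2\le d\sigma^2+\varepsilon\Delta^2/3.\tag{9}$$

*If $\|x\|\le1$, $m_1\ge m'$ and $d\le(1-11\varepsilon)m_1$, then Algorithm 1 has error at most $\max\{C\Delta,2^{-b}\}$ with probability at least $1-1/N$.*

*Proof:* Put $\rho_*=\Delta/\sqrt3$, and call a step *active* if $\rho_t\ge\rho_*$. In parts 1–5 we discard $O(ST)$ events. For large $c$, each has probability at most $N^{-10}$.

*1) The mask:* At an active step, $\Delta^2/3\le m_1\sigma_t^2$. The normalized risk given the mask is a sum of independent variables in $[0,4L]$. By (9), its mean is at most $(1-10\varepsilon)m_1$. Bernstein's inequality lets us fix a mask for which, at every active step,

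$$\mathbb E_g\|\eta_{\sigma_t}(\xi+\sigma_tg)-\xi\|^2\le(1-4\varepsilon)^2m_1\sigma_t^2.\tag{10}$$

In parts 2–5, consider one stage started from a point $c_0$ that is independent of $G$ and $g'$ and satisfies $\|\xi-c_0\|\le2^{-r}$.

*2) The main block:* Condition on all randomness except $\bar G$. Let $V_s$ be the span of $\xi-c_0,\dots,\xi-c_s$, with $V_{-1}=\{0\}$. Let $\omega_s$ and $q_s$ be the Gram–Schmidt vectors of these errors and of their images under $\bar G$.

The vector $\omega_s$ depends on $\bar G$ only through the products $\bar G\omega_{s'}$ and $\bar G^{\mathsf T}q_{s'}$ for $s'<s$. By induction and rotation invariance, given these products, the block of $\bar G$ mapping $V_{s-1}^\perp$ to $(\bar GV_{s-1})^\perp$ is still standard Gaussian. Its value at $\omega_s$ is $\kappa_sq_s$, where $\kappa_s$ has a chi distribution with between $m_1-T$ and $m_1$ degrees of freedom.

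Thus $\bar G^{\mathsf T}q_s$ has component zero in $V_{s-1}$, component $\kappa_s$ along $\omega_s$, and a fresh standard Gaussian component in $V_s^\perp$. Complete the last component to a vector $g_s$ by adding an independent standard Gaussian vector in $V_s$. Then

$$\bar G^{\mathsf T}q_s=\sqrt{m_1}\,\omega_s+g_s+e_s,\qquad e_s=(\kappa_s-\sqrt{m_1})\omega_s-P_{V_s}g_s,\tag{11}$$

and (F1) gives $\|e_s\|=O(\sqrt T)$.

Almost surely, the two orthonormalizations skip the same indices. For an index that is skipped or never reached, draw $g_s$ independently. Each $g_s$ is standard Gaussian given everything before it. Hence $\Gamma=[g_0,\dots,g_{T-1},g']$ is a standard Gaussian matrix, independent of the mask.

*3) The auxiliary block:* Let $\Omega$ have columns $\omega_s$, $s\le t$, and write $\xi-c_t=\Omega\mu$. The block $G_t$ is independent of $\Omega$, so $G_t\Omega$ is standard Gaussian. Its QR decomposition is $Q'R'$, with $Q'$ as in the algorithm, and $\hat\mu=R'\mu/\sqrt{m'}$. By (F2),

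$$\|\hat\mu-\mu\|\le O\big(T\sqrt{\log N/m'}\big)\|\mu\|\le\frac{\varepsilon}{2L}\|\mu\|.\tag{12}$$

*4) A uniform risk bound:* The function $\varphi(h)=\|\eta_{\sigma_t}(\xi+\sigma_th)-\xi\|/\sigma_t$ is $L$-Lipschitz. For a fixed unit vector $\lambda\in\mathbb R^{T+1}$, (10) and (F1) give

$$\Pr\{\varphi(\Gamma\lambda)>(1-3.5\varepsilon)\sqrt{m_1}\}\le e^{-\varepsilon^2m_1/8L^2}.$$

Take a union bound over an $N^{-3}$-net of the sphere with at most $(3N^3)^{T+1}$ points. Discard also the event $\|\Gamma\|>N^2$. Since $m_1\ge m'$, at every active step we obtain

$$\sup_{\|\lambda\|=1}\varphi(\Gamma\lambda)\le(1-3\varepsilon)\sqrt{m_1}.\tag{13}$$

*5) Contraction:* Suppose step $t$ is active and $\|\xi-c_t\|\le\rho_t$. By (12), $\|\hat\mu\|\le\sqrt{m_1}\sigma_t$, so the step is defined. By (11), for some unit vector $\lambda$,

$$v=\xi+\sigma_t\Gamma\lambda+\Omega(\hat\mu-\mu)+m_1^{-1/2}\sum_s\hat\mu_se_s.$$

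The last two terms have total norm at most $\big(\varepsilon/2L+O(T/\sqrt{m_1})\big)\rho_t\le\varepsilon\rho_t/L$. Therefore (13) gives

$$\|\xi-c_{t+1}\|\le(1-3\varepsilon)(1+\varepsilon)\rho_t+\varepsilon\rho_t\le\rho_{t+1}.$$

*6) Joining the stages:* Define the *ideal* starting point of stage $r+1$ by rounding $\xi$, instead of $c_T$, in step 4. This point is independent of $G$ and lies within $2^{-r-1}$ of $\xi$. Parts 2–5 thus apply to all ideally started stages, by a union bound.

We have $\rho_T\le2^{-r}N^{-5}$. The probability that some coordinate of $\xi$ lies within this distance of a rounding boundary is at most $2n^{3/2}N^{-5}$. Over the $S\le2N$ stages, this totals at most $4N^{-5/2}$. Outside this event, the actual and ideal runs coincide as long as all steps have been active. Consequently, some iterate lies within $\max\{\rho_*,2^{-S}\}$ of $\xi$.

The block $G_T$ is independent of all iterates. By (F1), it estimates all their errors within a factor $1\pm1/4$, so step 5 loses at most a factor $5/3<\sqrt3$. Finally, $\|D^{-1}\|\le C$. The discarded events have total probability below $1/N$. ∎

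***Proof of Theorem III.1:*** Since $1/p\le\varepsilon/3$, Lemma A.1 gives (9) with $\Delta=\Delta(a)$ and $d=(1+3\varepsilon)(k(a)+H(a)/p)+2$. Also $(T+2)m'=O(\varepsilon^{-5}\log^6N)$ and $(1-11\varepsilon)(1+30\varepsilon)\ge1+3\varepsilon$. Lemma B.1 therefore applies. ∎

## Appendix C: The Optimal Number of Measurements

This appendix proves Theorem III.2. In both upper bounds, take $N$ polynomial in $n$ and let $\varepsilon\to0$ sufficiently slowly.

**Upper bound for $J\ge1$.** Use (5). If $k\le n/\sqrt p$, then $k\log(2en/k)=o(n)$. Otherwise $\log(2en/k)=o(p)$. In both cases, (5) is at most $(1+o(1))M$.

**Upper bound for $J=0$.** Put $\ell=\log(n/k)$ and $\psi=\ell(1-e^{-p/\ell})$. Then $M=k\ell/\psi$ and $\psi\to\infty$. Give the $u_i$ the density $f(u)=e^{-u/\ell}/\psi$ on $[0,p]$. Its distribution function $F$ satisfies

$$F(u)+\ell f(u)=\ell/\psi.\tag{14}$$

Replace (4) by thresholding around $Dz_0$. In units of $\sigma$, let $\tau=(1+\varepsilon)\sqrt{2\ell}$. Set $\eta(v)=0$ for $|v|\le\tau$ and $\eta(v)=v$ for $|v|\ge\tau+1$, interpolating linearly. This rule meets the regularity conditions of Lemma B.1.

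Let $R(h)=\mathbb E(\eta(h+g)-h)^2$. Since $\eta(v)$ lies between $0$ and $v$,

$$R(h)\le h^2+\mathbb E[g^2;\,|h+g|>\tau].$$

The last term is $o(k/n)$ if $|h|\le\varepsilon\sqrt\ell$, and is at most $1=o(h^2)$ otherwise. Hence $R(h)\le(1+o(1))h^2+o(k/n)$ uniformly in $h$. For $|h|\ge\tau':=(1+2\varepsilon)\sqrt{2\ell}$, a Gaussian tail bound gives $R(h)\le1+o(1)$.

Consider any pixel. Let $u_0$ be the value of $u$ at which its masked amplitude equals $\tau'$, truncated to $[0,p]$. As $f$ is decreasing, the mean risk of the pixel is at most

$$(1+o(1))\big[F(u_0)+f(u_0)\tau'^2/2\big]+o(k/n)\le(1+O(\varepsilon))\,\ell/\psi,$$

by (14). Use this bound for the $k$ largest entries of $x-z_0$. Each other entry has mean risk at most $f(0)(x_i-z_{0i})^2/\sigma^2+o(k/n)$, and $f(0)\to0$. Thus (9) holds with $d=(1+O(\varepsilon))M$ and $\Delta=\Delta_k(x)$.

**Conventions for the lower bounds.** Fix a small $\delta>0$. We use random signals $x=w+\tau\nu$, where $\nu$ is standard Gaussian and $\tau\le\delta/C$. With probability $1-o(1)$, these signals satisfy $\Delta_k(w)=0$ and have norm $O(n^{3/2}C^2/\delta)$. They can therefore be rescaled, together with the priors, into the unit ball, and the tolerance $2^{-b}$ is negligible. So (2) implies

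$$\|\hat x-w\|\le4C\tau\sqrt n\tag{15}$$

with probability $1-o(1)$. By averaging, fix $\Phi$ and the decoder's randomness so that this remains true. We may assume that $\Phi$ has orthonormal rows.

**Lower bound for $J\ge1$.** Take $z_{ji}=j$, $\tau=\delta/C$ and $\Lambda=nJ/\tau$. Let the entries of $w$ be independent. The first $k$ are $N(0,\Lambda^2)$, and the others, denoted $a$, are uniform on $\{0,\dots,J\}$. Let $\Phi_K$ consist of the first $k$ columns.

All $k$ singular values of $\Phi_K$ are at least $J/\Lambda$. Otherwise, given $y$ and $a$, the component of $w$ along some right singular vector would be Gaussian with variance at least $\Lambda^2/(1+J^2/\tau^2)\ge n^2/2$. This contradicts (15).

Put $\Sigma=\tau^2I+\Lambda^2\Phi_K\Phi_K^{\mathsf T}$. Gaussian laws maximize entropy for a given covariance, so

$$I(a;y)\le\tfrac12\log\frac{\det(\Sigma+J^2I)}{\det\Sigma}\le\frac k2+(m-k)\log\frac{2JC}\delta.$$

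By (15), rounding $\hat x$ recovers all but $64\delta^2n$ entries of $a$. Thus (F4) gives

$$I(a;y)\ge\big(n-k-(\delta'+o(1))n\big)\log(J+1),$$

where $\delta'\to0$ as $\delta\to0$. Compare the two bounds, use $\log(J+1)=o(p)$, and let $\delta\to0$.

**Lower bound for $J=0$.** Here $k\to\infty$, because $M\le k(1+\ell/p)$. Take $z_0=0$, $\tau=\delta^2/C$ and $\alpha=(1-\delta)k/n$. Let $w_i=a_i\gamma_i/\sqrt\alpha$, with independent $a_i\sim\mathrm{Bernoulli}(\alpha)$ and $\gamma_i\sim N(0,1)$.

Let $\phi_i$ be the columns of $\Phi$, and put $y_u=e^u\Phi w+g$. Then $I(w;y_u)=A(u)+B(u)$, where

$$A(u)=I(a;y_u),\qquad B(u)=\tfrac12\mathbb E\log\det\Sigma,\qquad\Sigma=I+\frac{e^{2u}}\alpha\sum_ia_i\phi_i\phi_i^{\mathsf T}.$$

Let $\Sigma_{-i}$ omit the $i$th summand, and put $\theta_i=e^{2u}\alpha^{-1}\phi_i^{\mathsf T}\Sigma_{-i}^{-1}\phi_i$. The Sherman–Morrison formula gives

$$B'=\alpha\sum_i\mathbb E\frac{\theta_i}{1+\theta_i}.$$

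Independence of the $a_i$ gives $A\le\sum_iI(a_i;y_u\mid a_{-i})$. For fixed $a_{-i}$, the information about $a_i$ has two upper bounds. The first is its entropy, at most $\alpha\log(e/\alpha)$. The second is $\alpha$ times the divergence of the law of $y_u$ given $a_i=1$ from its law given $a_i=0$, which is at most $\alpha\theta_i/2$.

Average these bounds with weights $\theta_i/(1+\theta_i)$ and $1/(1+\theta_i)$. This yields $A\le\ell'B'$, where $\ell'=\log(1/\alpha)+3/2$. By (F3),

$$A'+A/\ell'\le m.$$

Since $w$ has identity covariance, $A(0)\le m$. Integrating up to $u^*=\log(1/\tau)$ gives

$$A(u^*)\le m\ell'(1-e^{-u^*/\ell'})+m=(1+o(1))\,m\psi.\tag{16}$$

The last equality holds because $\psi$ is 1-Lipschitz in each of $\ell$ and $p$ and tends to infinity.

Now let $\hat K=\{i:|\hat x_i|\ge\delta/\sqrt\alpha\}$. By (15), at most $16\delta^2k$ coordinates have error at least $\delta/\sqrt\alpha$. With probability $1-o(1)$, at least $(1-3\delta)k$ support entries have $|\gamma_i|\ge2\delta$. Hence $|\hat K|\le2k$, and $\hat K$ contains at least $(1-4\delta)k$ support entries.

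If $\hat K$ were independent of $a$, this event would have probability at most $4^k\alpha^{(1-4\delta)k}$. By (F4), $A(u^*)\ge(1-4\delta-o(1))k\ell$. Compare with (16) and let $\delta\to0$. ∎

## Appendix D: Exact Recovery

***Proof of Theorem III.3:*** Let $\gamma_i$ be the columns of $G$. Put $\kappa=8^{-N}$ and $\Theta=10N^3/\kappa$. We may assume three events.

1. Each column is at distance at least $\kappa$ from the span of any $k$ others. This fails with probability at most $n2^n\kappa\le2^{-N}$.
2. All columns have norm at most $N^2$. By Markov's inequality, this fails with probability at most $N^{-2}$.
3. Call $e^{-u_i}|t-t'|$ a *gap of pixel $i$* when $t\ne t'$ belong to $\{x_i,z_{0i},\dots,z_{Ji}\}$. Gaps of different pixels differ by a factor of at least $\Theta$. This fails with probability at most $N^6\cdot2\log\Theta/p\le10/N$.

The decoder maintains a vector $c$ of prior values, initially $z_0$, and a set $F$, initially empty. Let $P$ project onto the orthogonal complement of $\{\gamma_i:i\in F\}$, and let $r=P(y-\Phi c)$. While $r\ne0$, it proceeds as follows.

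- If replacing one $c_i$, $i\notin F$, by another prior value at least halves $\|r\|$, it makes that replacement.
- Otherwise, it adds to $F$ the index $i\notin F$ for which $r$ is closest to the line $\mathbb RP\gamma_i$.

Let $K$ be the set of pixels that agree with no prior, so $|K|\le k$. We show inductively that $F\subseteq K$.

Suppose $c$ and $x$ differ outside $F$. Let $i\notin F$ maximize the modulus of $h=e^{-u_i}(x_i-c_i)$. The three events give

$$r=hP\gamma_i+r',\qquad\|r'\|\le\kappa|h|/10\le\|hP\gamma_i\|/10.\tag{17}$$

In particular, $r\ne0$.

A replacement at another pixel changes $r$ by at most $\kappa|h|/10$ or by at least $10N^3|h|$. Neither change halves its norm. By (17), a replacement at $i$ that halves $\|r\|$ strictly decreases $|x_i-c_i|$. If $i\notin K$, such a replacement exists, namely $c_i=x_i$.

If no replacement is made, then $i\in K\setminus F$, so $|F|\le k-1$. The distance from $r$ to $\mathbb RP\gamma_i$ is at most $\kappa|h|/10$. By the first event, its distance to every other candidate line is at least $9\kappa|h|/10$. The decoder therefore adds $i$, which preserves $F\subseteq K$.

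There are at most $nJ$ replacements and $k$ additions. At termination, $c=x$ outside $F$. The remaining entries are obtained from a linear system with independent columns. ∎

## Appendix E: Hardness for Gaussian Sensors

***Proof of Proposition II.2:*** Given a challenge $U\in[0,1)^{m\times n}$, draw each $\Phi_{ri}$ from $N(0,n^2)$ conditioned on having fractional part $U_{ri}$. Reject unless all entries have modulus at most $n^2$ and $\Phi\Phi^{\mathsf T}\succeq I$.

Draw $w$ uniformly from $\{0,1\}^n$ and $\nu\sim N(0,(Cn)^{-2}I)$. Run the decoder on $\Phi(w+\nu)$, after rescaling. Accept if its output rounds to $w$.

If $U$ is uniform, then $\Phi$ is exponentially close in total variation to an i.i.d. Gaussian matrix. Since $(C+1)\|\nu\|=o(1)$ with high probability, the test accepts with probability at least $1/2-o(1)$.

In the LWE case, write $\Phi=\Phi^0+E$, where $\Phi^0\equiv BA/q\pmod1$, and suppose $\Phi$ is not rejected. The vector $\Phi^0w$ is determined by $Aw\bmod q$ and its $m$ integer parts. It therefore takes at most $q^\lambda n^{4m}$ values.

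Moreover, $\|Ew\|\le1/(Cn^{3/2})$, while $\Phi\nu$ has covariance at least $(Cn)^{-2}I$. Deleting $Ew$ thus changes the law of the observation by $o(1)$ in total variation. The acceptance probability is at most $2^{-n}q^\lambda n^{4m}+o(1)=o(1)$. This contradicts the assumption. The argument adapts the lossy-matrix method of [25]. ∎
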